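\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PR}{\mathsf{P}}
\newcommand{\Lscr}{\mathcal{L}}
\newcommand{\Fscr}{\mathcal{F}}
\newcommand{\defeq}{\triangleq}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\oin}{o^{\mathrm{in}}}
\newcommand{\oout}{o^{\mathrm{out}}}

\title{On the Flow-level Stability of Window Control\\ in Lossless FIFO Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow-level models predict that a data network is stable whenever every link is offered less traffic than it can carry. They assume that rates adjust instantly as flows come and go. Moallemi and Shah removed this time-scale separation assumption for a network with back-pressure scheduling. The Internet works differently: routers serve packets first-in first-out (FIFO), and sources adjust a window as acknowledgments return.

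We analyze a joint flow- and packet-level model of this architecture, with unlimited buffers and no retransmissions. Windows are bounded. While round-trip times exceed a threshold, a window may rise only by a bounded total amount, and a flow that has seen only such round trips follows a predetermined plan. Otherwise the protocol is arbitrary. Flow arrivals are stationary and ergodic, and flow sizes need only a finite mean.

We prove that an underloaded network of any topology is stable if, on each route, the mean flow size exceeds an explicit measure of window growth. This measure is zero for protocols that do not open the window under congestion. For slow start up to $M$ packets on routes of $h$ hops, it is $O(h^2M\log^4M)$, whatever the size of the network. In these cases no capacity is lost. We also prove that every protocol in the class is stable when the link loads along each route sum to less than $1/4$.
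\end{abstract}

\noindent\textbf{Keywords:} flow-level model, packet-level model, congestion control, FIFO network, time-scale separation, throughput optimality.

\section{Introduction}

A packet-switched network can be described at two resolutions. At the finer one, \emph{packets} wait in queues and are transmitted one at a time. At the coarser one, \emph{flows} arrive, share bandwidth according to a fairness criterion, and leave. The central prediction of the coarser description is that the number of flows is stable as long as the load on every link is below one \cite{MR00,dVLK01,BM01}. It rests on \emph{time-scale separation}, the assumption that packet dynamics reach equilibrium before the set of flows changes.

Moallemi and Shah \cite{MS10} asked whether the prediction survives when flows and packets are modeled together. They showed that it does under a policy designed for the purpose, in which links keep a queue for each destination, scheduling is by back-pressure, and each source reads the current length of its ingress queue. This leaves open the architecture that flow-level models were meant to describe. There, each link has a single FIFO queue, and a source learns about congestion only from its own acknowledgments.

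Time-scale separation is especially doubtful in that setting. Every flow keeps a packet in the network, so $n$ flows cause queueing delays of order $n$. The number of flows changes appreciably over a time of the same order. Feedback is therefore not fast in the regime that decides stability, and FIFO networks with feedback can be unstable at arbitrarily small load \cite{Bramson94}. The main positive result for such networks, Bramson's entropy argument \cite{Bramson96}, uses the fact that a served customer is replaced by at most one customer. A growing window breaks this. A draining queue compresses packets into a burst, the acknowledgments return in a burst, and the sources answer with a larger one.

Our aim is to show that the flow-level prediction is nevertheless exact under explicit conditions. We make the following contributions.

\begin{enumerate}
\item We give a joint model of flows and packets in a lossless FIFO network, with bounded windows clocked by acknowledgments. We restrict only the response to long round-trip times. The total window increase during a run of them is bounded, and a flow that has seen nothing else follows a plan that does not depend on the network state.

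\item We define a growth index $G_f$ for the plan of each flow type $f$. We prove that an underloaded network is stable if every type has mean size greater than
\[
8\,h_f\,\sigma_f\,G_f\log(1+2M).
\]
Here $h_f$ is the length of the route, $\sigma_f<h_f$ is the sum of the loads along it, and $M$ bounds the window and its total increase. Protocols in our class that do not open the window under congestion have $G_f=0$, so they are throughput optimal on every topology. Slow start that ignores congestion is throughput optimal once mean flow sizes exceed a constant times $h_f^2M\log^4M$. This threshold does not grow with the size of the network or as the load approaches one.

\item We prove that every protocol in the class is stable if $\sigma_f<1/4$ for all $f$, whatever its growth index.

\item Both results need only stationary ergodic arrivals and flow sizes of finite mean. Stability then means that the numbers of packets and flows are tight in time average. For Poisson arrivals with independent marks, and a policy that restarts when the network empties, we obtain positive recurrence.
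\end{enumerate}

The key step behind the second item is that a burst can be amplified only after a queue has created it, and creating it dissipates entropy. We bound the amplification by the dissipation, using the fact that Hellinger distance is subadditive along a route.

Section~\ref{sec:lit} reviews earlier work. Sections~\ref{sec:model} and~\ref{sec:policy} describe the network and the protocols. Section~\ref{sec:fluid} introduces a fluid model, and Section~\ref{sec:stab} states and proves the stability theorem. Section~\ref{sec:disc} discusses its limitations.

\subsection{Literature Review}\label{sec:lit}

Under time-scale separation, stability of fair bandwidth sharing was established for exponential flow sizes in \cite{dVLK01,BM01}, and for a fluid model with general sizes in \cite{PTFA12}. Massouli\'e and Roberts \cite{MR02} showed that fixed windows and FIFO queues yield proportional fairness in equilibrium.

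Lin, Shroff and Srikant \cite{LSS08} removed time-scale separation in a model without packets. Moallemi and Shah \cite{MS10} included the packets, for geometric flow sizes. Ghaderi, Ji and Srikant \cite{GJS14} allowed general bounded windows, but their windows govern only the ingress queue, and their proof relies on a back-pressure scheduler.

The closest results concern FIFO networks of Kelly type, in which all classes at a station have the same mean service time. A flow with a window of one packet is a customer that circles its route. With exponential service times such a network has product form \cite{Kelly79}, and Walton \cite{Walton09} used this to derive proportional fairness. Bramson \cite{Bramson96} proved that Kelly-type FIFO networks with finitely many classes and general service times are stable when underloaded. This essentially covers constant windows with bounded or geometric flow sizes. The method was extended to switched networks in \cite{BDW17}. Step~1 of Section~\ref{sec:entropy} adapts Bramson's calculation. To our knowledge, the treatment of growing windows, of protocols that react to the network state, and of ergodic input with only a finite mean is new.

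For a fixed set of connections, window control over FIFO queues is analyzed in \cite{BB99,TAJ10}. Andrews and Slivkins \cite{AS06} show that queueing can make TCP-like rate control oscillate in networks of FIFO and priority servers. Our condition $\sigma_f<1/4$ resembles the bound $1/(h-1)$ of Charny and Le Boudec \cite{CL00} for open-loop traffic. The difference is that our flows traverse their routes an unbounded number of times. We handle this with a partition argument of the kind used for the inequalities studied by Alon and Yuster \cite{AY95}.

\section{Network Model}\label{sec:model}

\subsection{Network Structure}

There is a finite set $\Lscr$ of links, and link $\ell$ has capacity $c_\ell>0$. There is a finite set $\Fscr$ of flow types. Type $f$ has a route, which is a sequence of $h_f$ distinct links. We write $\ell\in f$ when $\ell$ is on this route, and set $h\defeq\max_fh_f$. Every link lies on some route. The routes together may form cycles.

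\subsection{Dynamics: Flow-Level}

Flows arrive according to a stationary ergodic marked point process on $\R$. The network is empty at time $0$, and only later arrivals enter it. The mark of a flow contains its type, its size $B\ge1$ in packets, and any further data used by the protocol. Type $f$ arrives at rate $\nu_f\in(0,\infty)$. Let $\E_f$ and $\PR_f$ refer to the distribution of its marks, and assume that
\[
b_f\defeq\E_f[B]<\infty .
\]
The \emph{link loads} and \emph{route loads} are
\[
\rho_\ell\defeq\frac1{c_\ell}\sum_{f\ni\ell}\nu_fb_f,
\qquad
\sigma_f\defeq\sum_{\ell\in f}\rho_\ell .
\]
The network is \emph{underloaded} if $\rho_\ell<1$ for every $\ell$. A flow departs when all of its packets have been acknowledged. Let $N(t)$ be the number of flows present at time $t$.

\subsection{Dynamics: Packet-Level}

When a packet is sent, it joins the first link of its route. Each link has an unlimited buffer and transmits packets in order of arrival, taking time $1/c_\ell$ for each. A transmitted packet reaches the next link after a fixed propagation delay, which may depend on the type and the link. After the last link, its acknowledgment (ACK) reaches the source after another such delay. Ties are broken arbitrarily, except that packets of one type keep their order. Hence the packets of a type are acknowledged in the order in which they were sent.

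Let $Q(t)$ be the total number of packets at the links. All processes are right continuous.

\section{Window Control Policies}\label{sec:policy}

\subsection{Control: Assumptions}

The \emph{window} of a flow is the number of its packets that are sent but not yet acknowledged, counted after the flow has reacted to the latest event. Fix constants $M\ge1$ and $\tau\ge0$. An ACK is \emph{late} if it arrives more than $\tau$ time units after its packet was sent, and \emph{early} otherwise. We assume the following throughout.

\begin{enumerate}[(P1)]
\item A flow sends packets only when it arrives or receives an ACK. Until it departs, its window is between $1$ and $M$.
\item Over any run of consecutive late ACKs of a flow, the increases of its window sum to at most $M$.
\item The mark of a flow determines a \emph{plan}. This lists how many packets to send on arrival and at each of the $B$ ACKs, and it obeys (P1) and (P2) with all ACKs regarded as late. The flow follows its plan for as long as all of its ACKs have been late.
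\end{enumerate}

After its first early ACK, a flow may do anything consistent with (P1) and (P2), using any information about the network.

The number of packets and ACKs in propagation is bounded by a constant $C_p$. Therefore, by (P1),
\begin{equation}\label{eq:NQ}
N(t)\le Q(t)+C_p,\qquad Q(t)\le MN(t).
\end{equation}

\subsection{Control: Flights and the Growth Index}

The packets that a flow sends on arrival form its first \emph{flight}. The packets that it sends at the ACKs of flight $j$ form flight $j+1$. Since order is preserved, all ACKs of one flight precede those of the next. Let $X_j$ be the size of flight $j$ under the plan, so that $X_1\ge1$ and $\sum_jX_j=B$. Define
\[
w_{fj}\defeq\E_f[X_j],\qquad
\Delta_{fj}\defeq(w_{f,j+1}-w_{fj})^+,\qquad
G_f\defeq\sum_{j\ge1}j^3\Delta_{fj}.
\]
We call $G_f$ the \emph{growth index} of type $f$.

The difference $X_{j+1}-X_j$ is the net change of the window over the ACKs of flight $j$. It vanishes for all $j\ge i$ if $X_i=0$. Hence (P2) gives
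\begin{equation}\label{eq:tailgrowth}
\sum_{j\ge i}\Delta_{fj}\le\E_f\Big[\sum_{j\ge i}(X_{j+1}-X_j)^+\Big]\le M\,\PR_f(X_i\ge1)\le Mw_{fi}.
\end{equation}

Two examples motivate these definitions.

\medskip\noindent\emph{Congestion marks.} Suppose each link marks every packet that finds more than a fixed number of packets ahead of it, and may mark others too. For $\tau$ large enough, every late ACK then carries a mark. Consider a protocol that obeys (P1), is driven by the sequence of marks, and does not open its window on a marked ACK. It satisfies (P2) and (P3), with $X_{j+1}\le X_j$ and so $G_f=0$. Idealized versions of TCP with explicit congestion notification and of DCTCP \cite{DCTCP}, with a minimum window and no timers, are of this kind.

\medskip\noindent\emph{Slow start.} Suppose a flow ignores congestion, and allows itself a window of $\min(w+k,M)$ after $k$ ACKs, where $1\le w\le M$. Then (P1)--(P3) hold. Flights double in size until the window reaches $M$ or the flow runs out of packets.

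\section{Fluid Model}\label{sec:fluid}

\subsection{Fluid Scaling and Fluid Model Equations}

We observe the network from a moment at which it holds $n$ packets, with $n$ large. We measure both time and packets in units of $n$, over a horizon $[0,\Lambda]$.

Let $d_\ell(t)$ be the delay at link $\ell$, with $d_\ell(t)\defeq d_\ell(\Lambda)$ for $t>\Lambda$. Define
\[
\psi_\ell(t)\defeq t+d_\ell(t),\qquad
q(t)\defeq\sum_\ell c_\ell d_\ell(t),\qquad
U_\ell\defeq\{t\in[0,\Lambda):d_\ell(t)>0\}.
\]
A packet that reaches $\ell$ at time $t$ leaves at time $\psi_\ell(t)$. Let $\phi_f$ be the composition of the maps $\psi_\ell$ along route $f$. Let $\chi_{f\ell}$ be their composition over the links that precede $\ell$ on that route. Flight $j$ of a flow that arrives at time $s$ then reaches link $\ell$ at time $\chi_{f\ell}(\phi_f^{j-1}(s))$. Let $m_{fj\ell}$ be the image of Lebesgue measure on $[0,\Lambda]$ under this map.

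The flows present at time $0$ are called \emph{old}. We know nothing about their remaining sizes, so we describe them only through aggregate rates $o_{f0},\dots,o_{fh_f}$. Here $o_{f0}$ is their sending rate, and $o_{fi}$ is their output rate from the $i$th link of the route. If that link is $\ell$, we write $\oin_{f\ell}\defeq o_{f,i-1}$ and $\oout_{f\ell}\defeq o_{fi}$.

\begin{definition}[\textbf{Fluid Model Solution}]
Given $\Lambda\ge2$ and $C_*\ge1$, a fluid model solution consists of measurable functions $d_\ell\colon[0,\Lambda]\to\R_+$ and $o_{fi}\colon[0,\Lambda]\to[0,C_*]$ such that:
\begin{enumerate}[(F1)]
\item Each $d_\ell$ is $C_*$-Lipschitz, each $\psi_\ell$ is nondecreasing, and $q(0)=1$.
\item As measures on $U_\ell$,
\[
c_\ell\,\dot\psi_\ell(t)\,dt=\sum_{f\ni\ell}\Big(\oin_{f\ell}(t)\,dt+\nu_f\sum_{j\ge1}w_{fj}\,m_{fj\ell}(dt)\Big).
\]
\item If $\psi_\ell(t)<\Lambda$, then $\int_0^t\oin_{f\ell}=\int_{\psi_\ell(0)}^{\psi_\ell(t)}\oout_{f\ell}$.
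\item For every $t\le\Lambda$, the integral of $\oin_{f\ell}$ over $\{s:s\le t<\psi_\ell(s)\}$ is at most $C_*$.
\item $\int_0^\Lambda|o_{f0}-o_{fh_f}|\le C_*$.
\end{enumerate}
\end{definition}

For an integer $R\ge1$ and $T\le\Lambda$, the traffic that old flows and flights beyond the $R$th bring to congested links is
\[
\beta_R(T)\defeq\sum_\ell\sum_{f\ni\ell}\int_{U_\ell\cap[0,T]}\Big(\oin_{f\ell}(t)\,dt+\nu_f\sum_{j>R}w_{fj}\,m_{fj\ell}(dt)\Big).
\]

\subsection{Formal Statement}

Let $A_{fj}(s,t]$ be the sum of $X_j$ over the flows of type $f$ that arrive in $(s,t]$. For an interval $I$, define
\[
\dev(I)\defeq\sum_{f,j}\ \sup_{s,t\in I,\ s<t}\big|A_{fj}(s,t]-\nu_fw_{fj}(t-s)\big|.
\]
Then, almost surely,
\begin{equation}\label{eq:lln}
\dev([-r,r])/r\to0\qquad\text{as }r\to\infty .
\end{equation}
Indeed, by the ergodic theorem each term is $o(r)$. The terms with $j>J$ sum to at most $4r\sum_f\nu_f\sum_{j>J}w_{fj}+o(r)$, and $J$ is arbitrary.

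Let $E_R(s,t]$ count the arrivals at links, during $(s,t]$, of packets that belong to flows of size greater than $R$. The next theorem is deterministic. It is proved in Appendix~\ref{ap:fluid}.

\begin{theorem}\label{thm:fluid}
There is a constant $C_*$ such that the following holds for every $\Lambda\ge2$. Consider a sequence of sample paths and times $t_k$ with
\[
n_k\defeq Q(t_k)\to\infty,\qquad \dev([t_k,t_k+\Lambda n_k])/n_k\to0 .
\]
Along a subsequence, there is a fluid model solution such that $Q(t_k+n_kt)/n_k\to q(t)$ uniformly on $[0,\Lambda]$. Moreover, for every $R$, and whenever $T_k\to T$ in $[0,\Lambda]$,
\begin{equation}\label{eq:beta}
\beta_R(T)\le\liminf_{k\to\infty}\frac{E_R(t_k,t_k+n_kT_k]}{n_k}+C_*R .
\end{equation}
\end{theorem}

We fix this value of $C_*$. From now on, $C$ denotes a constant that may change from line to line. It may depend on the network, the traffic and the protocol, but not on $\Lambda$, $R$, $T$, or the solution.

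\section{System Stability}\label{sec:stab}

\begin{definition}[\textbf{Stability}]
The network is \textbf{stable} if, almost surely,
\[
\lim_{n\to\infty}\ \limsup_{T\to\infty}\ \frac1T\big|\{t\in[0,T]:N(t)+Q(t)>n\}\big|=0 .
\]
\end{definition}

If some $\rho_\ell>1$, then the flows below some fixed size already overload link $\ell$. In that case $N(t)$ grows linearly under every policy.

We say that the system is \emph{regenerative} if two further conditions hold. First, the types arrive as independent Poisson processes with independent, identically distributed marks. Second, all decisions are a fixed function of the marks and relative arrival times seen so far in the current busy period, that is, since the network was last empty. Any randomization can be included in the marks.

The following is the main result of the paper.

\begin{theorem}\label{thm:main}
Consider an underloaded network under a policy that satisfies (P1)--(P3). Suppose that at least one of the following holds:
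\begin{enumerate}[(a)]
\item $b_f>8\,h_f\,\sigma_f\,G_f\log(1+2M)$ for every $f\in\Fscr$;
\item $\sigma_f<1/4$ for every $f\in\Fscr$.
\end{enumerate}
Then the network is stable. If the system is also regenerative, then it is positive recurrent, in the sense that its busy periods have finite mean.
\end{theorem}

\begin{corollary}\label{cor:main}
Under (P1)--(P3), the conclusions of Theorem~\ref{thm:main} hold for every underloaded network in which each type $f$ satisfies one of the following:
\begin{enumerate}[(i)]
\item Its plan answers each ACK with at most one packet.
\item Its plan has $X_{j+1}\le X_j$ for all $j>K$, and $b_f>8h_f^2MK^3\log(1+2M)$. For slow start one can take $K=\lceil\log_2(M/w)\rceil$.
\item It uses slow start, and $\PR_f(B>2x+w)\le\frac12\PR_f(B>x)$ for all integers $x\ge0$.
\end{enumerate}
\end{corollary}

\begin{proof}
We check condition (a). In case (i), $G_f=0$. In case (ii), $\sigma_f<h_f$, and \eqref{eq:tailgrowth} gives $\sum_j\Delta_{fj}\le M$, so $G_f\le MK^3$. In case (iii), the ACK of packet $x+1$ releases packets $2x+w+1$ and $2x+w+2$ while the window is growing, and one later packet afterwards, provided that these packets exist. The expected number released is therefore at most $\PR_f(B>x)$. Summing over the packet numbers in flight $j$ gives $w_{f,j+1}\le w_{fj}$, so $G_f=0$.
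\end{proof}

Case (iii) includes the heavy-tailed laws $\PR_f(B>x)=(1+x/w)^{-\alpha}$, for every $\alpha>1$.

The usual fluid approach \cite{Dai95} shows that the fluid model drains in a time proportional to its initial mass. That is false here, because old flows may be arbitrarily long. We show instead that congestion can persist only while long flows receive a substantial amount of service. The finite mean then limits the fraction of time for which this can happen.

\begin{lemma}\label{lem:fluid}
Under the hypotheses of Theorem~\ref{thm:main}, there is a constant $C$ with the following property. Let $\Lambda\ge2$, $R\ge1$ and $T\le\Lambda$. If a fluid model solution has $q\ge1/2$ on $[0,T]$, then
\[
q(T)\le C\sqrt\Lambda,\qquad T\le C\big(\beta_R(T)+R^2\log\Lambda\big).
\]
\end{lemma}

It is important that the coefficient of $\beta_R(T)$ does not depend on $R$. We first deduce the theorem, and then prove the lemma in Sections~\ref{sec:entropy} and~\ref{sec:little}.

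\subsection{Proof of Theorem~\ref{thm:main}}

We begin by transferring Lemma~\ref{lem:fluid} to sample paths.

\begin{lemma}\label{lem:path}
There is a constant $C_0$ such that, for all $R\ge1$ and $\Lambda\ge2$, there exist $\delta\in(0,1]$ and $n_0$ with the following property. Suppose that $Q(t)=n\ge n_0$ and $\dev([t,t+\Lambda n])\le\delta n$. Let $t'$ be the earlier of $t+\Lambda n$ and the first time after $t$ at which $Q\le n/2$. Then
\[
Q(t')\le C_0\sqrt\Lambda\,n,\qquad
t'-t\le C_0E_R(t,t']+C_0R^2\,n\log\Lambda .
\]
\end{lemma}

\begin{proof}
Take $C_0>C(1+C_*/\log2)$, with $C$ from Lemma~\ref{lem:fluid}. If the claim fails for some $R$ and $\Lambda$, there is a sequence of counterexamples with $n\to\infty$ and $\delta\to0$. Along a subsequence, $(t'-t)/n$ converges to some $T\le\Lambda$, and Theorem~\ref{thm:fluid} yields a fluid model solution with $q\ge1/2$ on $[0,T]$. By \eqref{eq:beta}, this solution violates one of the two bounds of Lemma~\ref{lem:fluid}.
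\end{proof}

\noindent\emph{Good times.} Fix $R$ and $\Lambda$, and take $\delta$ and $n_0$ from Lemma~\ref{lem:path}. We are free to increase $n_0$, and we assume that $n_0>2|\Lscr|$. Call a time $t$ \emph{good} if
\[
\dev([t-r,t+r])\le\delta r/\Lambda\qquad\text{for all }r\ge n_0 .
\]
An interval of length $\Lambda n$, with $n\ge n_0$, that contains a good time has $\dev\le\delta n$.

Let $Y(T)$ be the measure of the times in $[0,T]$ that are not good, plus the number of flows that arrive at such times. By the ergodic theorem, $Y(T)/T$ converges almost surely to $y(n_0)\defeq\E[Y(1)]$. By \eqref{eq:lln}, almost surely every time is good once $n_0$ is large enough. Dominated convergence gives $y(n_0)\to0$ as $n_0\to\infty$. The ergodic theorem also gives
\begin{equation}\label{eq:eps}
\limsup_{T\to\infty}\frac{E_R(0,T]}{T}\le\varepsilon_R\defeq h\sum_f\nu_f\,\E_f[B;\,B>R],
\end{equation}
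and $\varepsilon_R\to0$ as $R\to\infty$.

\medskip\noindent\emph{A partition of time.} Set $t_0\defeq0$. Given $t_i$, let $k_i\defeq\max(Q(t_i),n_0)$, and define the interval $[t_i,t_{i+1}]$ by the first rule that applies:
\begin{itemize}
\item If $[t_i,t_i+\Lambda k_i]$ contains no good time, let $t_{i+1}\defeq t_i+\Lambda k_i$. The interval is \emph{bad}.
\item If $Q(t_i)\le n_0$, let $t_{i+1}\defeq t_i+\Lambda n_0$. The interval is \emph{low}.
\item Otherwise, let $t_{i+1}$ be the time $t'$ of Lemma~\ref{lem:path}. The interval is \emph{full} if it has length $\Lambda k_i$, and \emph{halving} if it is shorter.
\end{itemize}
In time $s$, the process $Q$ falls by at most $s\sum_\ell c_\ell+|\Lscr|$. So the lengths are bounded below, and $t_i\to\infty$.

By \eqref{eq:NQ}, on any interval $Q$ is at most $M$ times the sum of $k_i+C_p$ and the number of flows that arrive in the interval. Since $X_1\ge1$, there is a constant $C_1\ge1$, independent of $R$, $\Lambda$ and $n_0$, such that $Q\le C_1\Lambda k_i$ throughout every interval that is not bad. Let $n_1\defeq C_1\Lambda n_0$. Call a full or halving interval \emph{high} if $k_i>n_1$. On an interval that is neither bad nor high, $Q\le C_1\Lambda n_1$.

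Let $T$ be one of the times $t_i$. We bound the sum of the $k_i$ over the high intervals in $[0,T]$. The full intervals contribute at most $T/\Lambda$. A maximal run of consecutive high halving intervals contributes at most twice the value of $Q$ at its start. Such a run is preceded by a full or a bad interval, because low intervals and halving intervals that are not high end with $Q\le n_1$. A full interval ends with $Q$ at most $C_0/\sqrt\Lambda$ times its length, by Lemma~\ref{lem:path}. A bad interval ends with $Q$ at most $C$ times its contribution to $Y$. Therefore
\[
\sum_{\text{high}}k_i\le C\big(T/\sqrt\Lambda+Y(T)\big).
\]
By Lemma~\ref{lem:path} again, the total length $J(T)$ of the bad and high intervals in $[0,T]$ satisfies
\[
J(T)\le Y(T)+C_0E_R(0,T]+CR^2\log\Lambda\,\big(T/\sqrt\Lambda+Y(T)\big).
\]

Given $\epsilon\in(0,1)$, choose $R$, then $\Lambda$, and then $n_0$, so that
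\[
y(n_0)+C_0\varepsilon_R+CR^2\log\Lambda\,\big(\Lambda^{-1/2}+y(n_0)\big)<\epsilon .
\]
Almost surely, $J(t_i)\le\epsilon t_i$ for all large $i$. Every interval not counted in $J$ has length at most $\Lambda n_1$, so $t_{i+1}-t_i\le\epsilon t_{i+1}+\Lambda n_1$. It follows that
\[
\limsup_{T\to\infty}\frac1T\big|\{t\in[0,T]:Q(t)>C_1\Lambda n_1\}\big|\le\frac{\epsilon}{1-\epsilon}.
\]
With \eqref{eq:NQ}, this proves stability.

\medskip\noindent\emph{Positive recurrence.} Suppose that the system is regenerative. Choose $n$ so that $\{t:Q(t)\le n\}$ has lower density at least $1/2$. At such a time $t$, every flow present has a packet at a link, or a packet or ACK in propagation. One of its transmissions therefore ends in $[t-\tau_1,t+\tau_1]$, where $\tau_1$ depends only on $n$ and the network. By \eqref{eq:eps}, the times at which $Q\le n$ and a flow of size greater than $R'$ is present have upper density at most $2\tau_1\varepsilon_{R'}$. Choose $R'$ to make this at most $1/4$.

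Let $Z(t)$ be the number of packets, sent or not, that the flows present have yet to see acknowledged. With $z\defeq R'(n+C_p)$, the set $\{t:Z(t)\le z\}$ has lower density at least $1/4$. While a flow is present, some packet or ACK is being transmitted or is propagating. Hence there is a constant $\kappa$ such that, if $Z(t)\le z$ and no flow arrives in $(t,t+\kappa]$, then the network is empty on $[t+\kappa-1,t+\kappa]$.

Define stopping times by $S_1\defeq0$ and $S_{i+1}\defeq\inf\{t\ge S_i+\kappa:Z(t)\le z\}$. At least $T/(4\kappa)-o(T)$ of them lie in $[0,T]$. The events that no flow arrives in $(S_i,S_i+\kappa]$ are independent and have the same positive probability. So the times at which the network is empty have positive lower density. The busy periods are independent and identically distributed, and are separated by exponential idle periods. If their mean were infinite, the strong law would make this density zero. This completes the proof of Theorem~\ref{thm:main}. \qed

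\subsection{Proof of Lemma~\ref{lem:fluid} under Condition (a)}\label{sec:entropy}

Write $a_\ell\defeq\dot\psi_\ell$. This function is bounded, and $a_\ell=1$ almost everywhere off $U_\ell$. Define
\[
\Phi(x)\defeq x\log x-x+1\ge0,\qquad D_\ell\defeq\int_0^T\Phi(a_\ell(t))\,dt .
\]
We think of $D_\ell$ as the entropy dissipated at link $\ell$, per unit of capacity.

We use the following form of the change of variables formula. Suppose that $x\ge0$ is bounded by a constant multiple of $a_\ell$. Then the image of $x(s)\,ds$ under $\psi_\ell$ has a bounded density $\tilde x$, which vanishes before $\psi_\ell(0)$, and
\begin{equation}\label{eq:transport}
\tilde x(\psi_\ell(s))\,a_\ell(s)=x(s)\qquad\text{for almost every }s.
\end{equation}

We consider only those $j$ with $w_{fj}>0$. They form an initial segment of the positive integers. If $m_{fj\ell}$ has a bounded density on $[0,\Lambda)$, then (F2) bounds this density by a multiple of $a_\ell$, so its image under $\psi_\ell$ has a bounded density too. By induction along the route and over $j$, every $m_{fj\ell}$ has a bounded density $u_{fj\ell}$ on $[0,\Lambda)$, and \eqref{eq:transport} applies to it. It applies to $\oin_{f\ell}$ for the same reason. Equation (F2) becomes
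\begin{equation}\label{eq:link}
c_\ell a_\ell=\sum_{f\ni\ell}\Big(\oin_{f\ell}+\nu_f\sum_jw_{fj}u_{fj\ell}\Big)\qquad\text{almost everywhere on }U_\ell .
\end{equation}
Let $u_{fj}$ be the density on $[0,\Lambda)$ of the image of Lebesgue measure under $\phi_f^j$, and set
\[
H_{fj}\defeq\int_0^T\Phi(u_{fj}(t))\,dt .
\]
This measures how bursty the flows are after $j$ round trips. Note that $H_{f0}=0$.

\medskip\noindent\emph{Step 1: the entropy balance.} We claim that
\begin{equation}\label{eq:balance}
\sum_\ell c_\ell\big(D_\ell+(1-\rho_\ell)\,d_\ell(T)\big)\le\sum_f\nu_f\sum_j\Delta_{fj}H_{fj}+C\log\Lambda .
\end{equation}

For $\lambda>0$, write $\mathcal H_\lambda(x)\defeq\int_0^T\lambda\Phi(x/\lambda)$. Substituting $t=\psi_\ell(s)$ and using \eqref{eq:transport}, we have
\[
\int_0^Tx\log a_\ell=\mathcal H_\lambda(x)-\int_{\psi_\ell(0)}^{\psi_\ell(T)}\lambda\Phi(\tilde x/\lambda)+\lambda\big(d_\ell(T)-d_\ell(0)\big).
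\]
Now $\psi_\ell(T)\ge T$, $\Phi\ge0$, and $\lambda\Phi(y/\lambda)-\lambda\le y\log^+(y/\lambda)$. Hence, for any bounded $y\ge0$ that agrees with $\tilde x$ on $[\psi_\ell(0),T]$,
\begin{equation}\label{eq:hop}
\int_0^Tx\log a_\ell\le\mathcal H_\lambda(x)-\mathcal H_\lambda(y)+\lambda d_\ell(T)+\int_0^{\min(d_\ell(0),T)}y\log^+(y/\lambda).
\end{equation}

First apply \eqref{eq:hop} with $\lambda=1$, $x=u_{fj\ell}$ and $y=\tilde x$. The last term vanishes, and the sum along the route telescopes:
\begin{equation}\label{eq:new}
\sum_{\ell\in f}\int_0^Tu_{fj\ell}\log a_\ell\le H_{f,j-1}-H_{fj}+\sum_{\ell\in f}d_\ell(T).
\end{equation}

Next apply it with $\lambda=1/\Lambda$, $x=\oin_{f\ell}$ and $y=\oout_{f\ell}$, as (F3) permits. By (F1), the last two terms are at most $C\log\Lambda$. The function $x\mapsto\lambda\Phi(x/\lambda)$ lies in $[0,\lambda]$ for $x\le\lambda$, and has slope between $0$ and $\log(C_*\Lambda)$ on $[\lambda,C_*]$. Thus (F5) gives
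\[
\mathcal H_\lambda(o_{f0})-\mathcal H_\lambda(o_{fh_f})\le\lambda T+C_*\log(C_*\Lambda).
\]
Summing along the route,
\begin{equation}\label{eq:old}
\sum_{\ell\in f}\int_0^T\oin_{f\ell}\log a_\ell\le C\log\Lambda .
\end{equation}

Multiply \eqref{eq:new} by $\nu_fw_{fj}$, sum over $j$, add \eqref{eq:old}, and sum over $f$. We have $\log a_\ell=0$ off $U_\ell$, and $a_\ell|\log a_\ell|$ is bounded. So \eqref{eq:link} and dominated convergence show that the left side equals
\[
\sum_\ell c_\ell\int_0^Ta_\ell\log a_\ell=\sum_\ell c_\ell\big(D_\ell+d_\ell(T)-d_\ell(0)\big).
\]
On the right side, the delay terms sum to $\sum_\ell c_\ell\rho_\ell d_\ell(T)$. Summation by parts shows that every partial sum of $\sum_jw_{fj}(H_{f,j-1}-H_{fj})$ is at most $\sum_j\Delta_{fj}H_{fj}$. This proves \eqref{eq:balance}.

The sum on the right of \eqref{eq:balance} is the entropy created by window growth. The next two steps bound it by a fraction of the dissipation.

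\medskip\noindent\emph{Step 2: Hellinger distance along a route.} Let $\|\cdot\|$ be the norm of $L^2[0,T]$. By \eqref{eq:transport}, the integral of $(\sqrt{\tilde x}-1)^2$ over $[\psi_\ell(0),T]$ is at most $\|\sqrt x-\sqrt{a_\ell}\|^2$. Its integral over the rest of $[0,T]$ is at most $d_\ell(0)$. By the triangle inequality and Lemma~\ref{lem:ineq}(i) of Appendix~\ref{ap:ineq},
\[
\|\sqrt{\tilde x}-1\|\le\|\sqrt x-1\|+\sqrt{D_\ell}+\sqrt{d_\ell(0)}.
\]
Start from the density $1$ and iterate. For $u=u_{fj}$, and also for each $u=u_{fj\ell}$, we obtain
\begin{equation}\label{eq:hell}
\|\sqrt u-1\|\le j\Big(\sum_{\ell'\in f}\sqrt{D_{\ell'}}+C\Big).
\end{equation}

\medskip\noindent\emph{Step 3: absorbing the growth.} Let $L\defeq\log(1+2M)>1$. Split $H_{fj}=H'_{fj}+H''_{fj}$, where $H'_{fj}$ is the integral over the set on which $\log u_{fj}\le2jh_fL$.

On that set, Lemma~\ref{lem:ineq}(i) gives $\Phi(u_{fj})\le4jh_fL(\sqrt{u_{fj}}-1)^2$. By \eqref{eq:hell},
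\[
\sum_j\Delta_{fj}H'_{fj}\le4h_fLG_f\Big(\sum_{\ell\in f}\sqrt{D_\ell}+C\Big)^2 .
\]
By the Cauchy--Schwarz inequality, $(\sum_{\ell\in f}\sqrt{D_\ell})^2\le\sigma_f\sum_{\ell\in f}D_\ell/\rho_\ell$. Condition (a) lets us fix $\theta<1/2$ with $4h_fLG_f\sigma_f<\theta b_f$ for every $f$. The strict inequality absorbs the cross term of the square, and we obtain
\begin{equation}\label{eq:mild}
\sum_f\nu_f\sum_j\Delta_{fj}H'_{fj}\le\theta\sum_f\nu_fb_f\sum_{\ell\in f}\frac{D_\ell}{\rho_\ell}+C=\theta\sum_\ell c_\ell D_\ell+C .
\end{equation}

For $H''_{fj}$, follow a flow that arrives at a time $s$ with $\phi_f^j(s)<T$. Its first $j$ round trips consist of $jh_f$ visits to links. Let $\xi_p(s)$ be the value of $-\log a_\ell$ at the $p$th visit, where $\ell$ is the link visited. All the intermediate image measures are absolutely continuous, so \eqref{eq:transport} gives, for almost every such $s$,
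\[
\log u_{fj}(\phi_f^j(s))=\xi(s)\defeq\sum_{p=1}^{jh_f}\xi_p(s).
\]
Let $S$ be the set of such $s$ with $\xi(s)>2jh_fL$. We have $\Phi(u)\le u\log u$ for $u\ge1$. Also, $e^{z}-1-z=\Phi(a)/a$ when $z=-\log a$. Therefore Lemma~\ref{lem:ineq}(iii) gives
\[
H''_{fj}\le\int_S\xi(s)\,ds
\le\frac1{2M}\int_S\sum_p\big(e^{\xi_p}-1-\xi_p\big)\,ds
\le\frac1{2M}\sum_{i\le j}\sum_{\ell\in f}\int_0^Tu_{fi\ell}\,\frac{\Phi(a_\ell)}{a_\ell}.
\]
The last integrand is taken to be $0$ where $a_\ell=0$. It also vanishes off $U_\ell$. Multiply by $\nu_f\Delta_{fj}$ and sum. By \eqref{eq:tailgrowth} and then \eqref{eq:link},
\begin{equation}\label{eq:sharp}
\sum_f\nu_f\sum_j\Delta_{fj}H''_{fj}\le\frac12\sum_\ell\int_0^T\Big(\sum_{f\ni\ell}\nu_f\sum_iw_{fi}u_{fi\ell}\Big)\frac{\Phi(a_\ell)}{a_\ell}\le\frac12\sum_\ell c_\ell D_\ell .
\end{equation}

Insert \eqref{eq:mild} and \eqref{eq:sharp} into \eqref{eq:balance}. Since $\theta+1/2<1$ and $\rho_\ell<1$, we conclude that
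\begin{equation}\label{eq:small}
D_\ell\le C\log\Lambda\quad\text{for all }\ell,\qquad q(T)\le C\log\Lambda .
\end{equation}
This implies the first bound of the lemma.

\medskip\noindent\emph{Step 4: the duration of congestion.} By \eqref{eq:link}, almost everywhere on $U_\ell$,
\[
c_\ell(1-\rho_\ell)\le c_\ell|a_\ell-1|+\sum_{f\ni\ell}\nu_f\sum_{j\le R}w_{fj}|u_{fj\ell}-1|+\sum_{f\ni\ell}\Big(\oin_{f\ell}+\nu_f\sum_{j>R}w_{fj}u_{fj\ell}\Big).
\]
Apply Lemma~\ref{lem:ineq}(ii), with $\eta=(1-\rho_\ell)/4$, to each absolute value. Their coefficients sum to at most $2c_\ell$, so the constant terms use up at most half of the left side. Now integrate over $U_\ell\cap[0,T]$. By \eqref{eq:hell}, \eqref{eq:small} and Lemma~\ref{lem:ineq}(i),
\[
\tfrac12c_\ell(1-\rho_\ell)\,\big|U_\ell\cap[0,T]\big|\le CR^2\log\Lambda+\beta_R(T).
\]
Since $q\ge1/2$ on $[0,T]$, the sets $U_\ell$ cover $[0,T)$. Summing over $\ell$ gives the second bound. \qed

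\subsection{Proof of Lemma~\ref{lem:fluid} under Condition (b)}\label{sec:little}

Here we use a form of Little's law in place of entropy. On $[0,T]$, define
\[
\hat\psi_\ell(t)\defeq\min(\psi_\ell(t),T),\qquad g_\ell(t)\defeq\hat\psi_\ell(t)-t,\qquad I_\ell\defeq\int_0^Tg_\ell ,
\]
and set $g_\ell\defeq0$ after $T$. Let $\hat\phi_f$ be the composition of the maps $\hat\psi_\ell$ along route $f$.

By monotonicity, $g_\ell(t)\ge\hat\psi_\ell(s)-t$ for $t\in[s,\hat\psi_\ell(s)]$. Hence, if the intervals $[s_i,\hat\psi_\ell(s_i)]$ have disjoint interiors, then
\begin{equation}\label{eq:tri}
\sum_ig_\ell(s_i)^2\le2I_\ell .
\end{equation}

\medskip\noindent\emph{New flows.} We claim that, uniformly in $j$,
\begin{equation}\label{eq:round}
\sum_{\ell\in f}\int g_\ell\,dm_{fj\ell}=\int_0^T\big(\hat\phi_f^j(s)-\hat\phi_f^{j-1}(s)\big)\,ds\le4\sigma_f\sum_{\ell\in f}\frac{I_\ell}{\rho_\ell}.
\end{equation}
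The equality is a telescoping sum. The inequality uses only that the $\hat\psi_\ell$ are continuous nondecreasing maps of $[0,T]$ with $\hat\psi_\ell(t)\ge t$. We may replace them by $\min(\hat\psi_\ell+\eta,T)$ and let $\eta\downarrow0$. So we may assume that the orbit $s_0\defeq0$, $s_{i+1}\defeq\hat\phi_f(s_i)$ reaches $T$.

Let $y_i\defeq s_{i+1}-s_i$. If $s\in[s_i,s_{i+1}]$, then $\hat\phi_f^k(s)\in[s_{i+k},s_{i+k+1}]$ for every $k$. The integral in \eqref{eq:round} is therefore at most
\[
\sum_iy_i(y_{i+j-1}+y_{i+j})\le2\sum_iy_i^2 .
\]
The round trip from $s_i$ to $s_{i+1}$ consists of one stay at each link of the route. Let $y_{i\ell}$ be the length of the stay at $\ell$. By the Cauchy--Schwarz inequality, $y_i^2\le\sigma_f\sum_{\ell\in f}y_{i\ell}^2/\rho_\ell$. The stays at a fixed link have disjoint interiors, so $\sum_iy_{i\ell}^2\le2I_\ell$ by \eqref{eq:tri}. This proves \eqref{eq:round}.

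\medskip\noindent\emph{Old flows.} Fix $\gamma>0$. Let $V$ be the union of the intervals $(s,\hat\psi_\ell(s))$ whose length exceeds $\gamma$. Any compact subset of $V$ is covered by two finite families of these intervals, with the intervals in each family disjoint. By \eqref{eq:tri}, each family has total length at most $2I_\ell/\gamma$. Thus $|V|\le4I_\ell/\gamma$. Fubini's theorem and (F4) bound the integral of $g_\ell\oin_{f\ell}$ over $\{g_\ell>\gamma\}$ by $C_*|V|$. Since $g_\ell$ vanishes off $U_\ell\cap[0,T]$,
\begin{equation}\label{eq:oldlittle}
\int g_\ell\,\oin_{f\ell}\le\gamma\beta_R(T)+4C_*I_\ell/\gamma .
\end{equation}

\medskip\noindent\emph{Conclusion.} We have
\[
\int_0^Tg_\ell\,\dot\psi_\ell\ge\int_0^Tg_\ell(1+\dot g_\ell)=I_\ell-\tfrac12g_\ell(0)^2 .
\]
Integrate $g_\ell$ against (F2), sum over $\ell$, and apply \eqref{eq:round} and \eqref{eq:oldlittle}. This gives
\[
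\sum_\ell c_\ell I_\ell\le\Big(4\max_f\sigma_f+\frac C\gamma\Big)\sum_\ell c_\ell I_\ell+C\gamma\beta_R(T)+C ,
\]
with $C$ independent of $\gamma$. By condition (b), we can fix $\gamma$ so that the factor in parentheses is below one. Hence
\begin{equation}\label{eq:area}
\sum_\ell I_\ell\le C(\beta_R(T)+1).
\end{equation}

Let $c\defeq1/(2\sum_\ell c_\ell)$. On $[0,T]$ we have $\max_\ell d_\ell\ge c$, so $\sum_\ell g_\ell(t)\ge\min(c,T-t)$. Therefore $\sum_\ell I_\ell\ge c(T-c)$, and \eqref{eq:area} gives the second bound of the lemma.

For the first, (F1) and (F2) give $\beta_R(T)\le C\Lambda$, so $I_\ell\le C\Lambda$. Let $x\defeq d_\ell(T)$. If $x\le2d_\ell(0)$, then $x\le C$. Otherwise, by (F1), $T\ge x/(2C_*)$ and $g_\ell(t)=T-t$ on $[T-x/(2C_*),T]$. Then $I_\ell\ge x^2/(8C_*^2)$, and so $x\le C\sqrt\Lambda$. \qed

\section{Discussion and Future Work}\label{sec:disc}

We have studied window control over lossless FIFO queues with flows and packets evolving together. For protocols that satisfy (P1)--(P3), the stability region predicted by flow-level models is exact if mean flight sizes do not grow under congestion, or if flows are long relative to that growth. No special scheduler is needed, and flow sizes need only a finite mean.

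Our conditions are sufficient, and we have not shown that they are necessary. In particular, we do not know whether the factor $h_f^2$ in Corollary~\ref{cor:main}(ii) is of the right order, and the constants are conservative. The model leaves out packet loss, timeouts and the queueing of ACKs. It also leaves out the scheduling constraints between links that \cite{MS10} allows, for which the scheduler of \cite{BDW17} seems a natural starting point. Finally, our argument passes through compactness and gives no bound on steady-state delay. Obtaining such bounds, and a heavy traffic limit under condition (a), would be the next step.

\begin{thebibliography}{99}
\small

\bibitem{DCTCP} M.~Alizadeh, A.~Greenberg, D.~A. Maltz, J.~Padhye, P.~Patel, B.~Prabhakar, S.~Sengupta, and M.~Sridharan. Data center TCP (DCTCP). In \emph{Proc. ACM SIGCOMM}, 2010.

\bibitem{AY95} N.~Alon and R.~Yuster. The 123 theorem and its extensions. \emph{J. Combin. Theory Ser. A}, 72, 1995.

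\bibitem{AS06} M.~Andrews and A.~Slivkins. Oscillations with TCP-like flow control in networks of queues. In \emph{Proc. IEEE INFOCOM}, 2006. arXiv:0812.1321.

\bibitem{BB99} F.~Baccelli and T.~Bonald. Window flow control in FIFO networks with cross traffic. \emph{Queueing Systems}, 32, 1999.

\bibitem{BM98} L.~Birg\'e and P.~Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. \emph{Bernoulli}, 4, 1998.

\bibitem{BM01} T.~Bonald and L.~Massouli\'e. Impact of fairness on Internet performance. In \emph{Proc. ACM SIGMETRICS}, 2001.

\bibitem{Bramson94} M.~Bramson. Instability of FIFO queueing networks with quick service times. \emph{Ann. Appl. Probab.}, 4, 1994.

\bibitem{Bramson96} M.~Bramson. Convergence to equilibria for fluid models of FIFO queueing networks. \emph{Queueing Systems}, 22, 1996.

\bibitem{BDW17} M.~Bramson, B.~D'Auria, and N.~Walton. Proportional switching in first-in, first-out networks. \emph{Oper. Res.}, 65, 2017. arXiv:1412.4390.

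\bibitem{CL00} A.~Charny and J.-Y. Le~Boudec. Delay bounds in a network with aggregate scheduling. In \emph{Proc. Quality of Future Internet Services}, 2000.

\bibitem{Dai95} J.~G. Dai. On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. \emph{Ann. Appl. Probab.}, 5, 1995.

\bibitem{dVLK01} G.~de~Veciana, T.-J. Lee, and T.~Konstantopoulos. Stability and performance analysis of networks supporting elastic services. \emph{IEEE/ACM Trans. Netw.}, 9, 2001.

\bibitem{GJS14} J.~Ghaderi, T.~Ji, and R.~Srikant. Flow-level stability of wireless networks: separation of congestion control and scheduling. \emph{IEEE Trans. Automat. Control}, 59, 2014. arXiv:1209.5464.

\bibitem{Kelly79} F.~P. Kelly. \emph{Reversibility and Stochastic Networks}. Wiley, 1979.

\bibitem{LSS08} X.~Lin, N.~B. Shroff, and R.~Srikant. On the connection-level stability of congestion-controlled communication networks. \emph{IEEE Trans. Inform. Theory}, 54, 2008.

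\bibitem{MR00} L.~Massouli\'e and J.~Roberts. Bandwidth sharing and admission control for elastic traffic. \emph{Telecommunication Systems}, 15, 2000.

\bibitem{MR02} L.~Massouli\'e and J.~Roberts. Bandwidth sharing: objectives and algorithms. \emph{IEEE/ACM Trans. Netw.}, 10, 2002.

\bibitem{MS10} C.~C. Moallemi and D.~Shah. On the flow-level dynamics of a packet-switched network. arXiv:1003.0929, 2010.

\bibitem{PTFA12} F.~Paganini, A.~Tang, A.~Ferragut, and L.~L.~H. Andrew. Network stability under alpha fair bandwidth allocation with general file size distribution. \emph{IEEE Trans. Automat. Control}, 57, 2012.

\bibitem{TAJ10} A.~Tang, L.~L.~H. Andrew, K.~Jacobsson, K.~H. Johansson, H.~Hjalmarsson, and S.~H. Low. Queue dynamics with window flow control. \emph{IEEE/ACM Trans. Netw.}, 18, 2010.

\bibitem{Walton09} N.~S. Walton. Proportional fairness and its relationship with multi-class queueing networks. \emph{Ann. Appl. Probab.}, 19, 2009.

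\end{thebibliography}

\appendix

\section{Elementary Inequalities}\label{ap:ineq}

Part (i) below is the usual comparison of relative entropy with Hellinger distance (cf.\ \cite{BM98}).

\begin{lemma}\label{lem:ineq}
Let $x\ge0$ and $\eta>0$.
\begin{enumerate}[(i)]
\item $(\sqrt x-1)^2\le\Phi(x)\le(2+\log^+x)(\sqrt x-1)^2$.
\item $|x-1|\le\eta+(1+1/\eta)(\sqrt x-1)^2$.
\item If real numbers $\xi_1,\dots,\xi_k$ have sum $\xi\ge2k\log(1+2M)$, then $\sum_p(e^{\xi_p}-1-\xi_p)\ge2M\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y\defeq\sqrt x$.

(i) We have $\Phi(x)-(y-1)^2=2y\Phi(y)\ge0$. For $y\ge1$, the right side minus $\Phi(x)$ equals $(y-1)(3y-1)-2(2y-1)\log y$. Since $\log y\le(y^2-1)/(2y)$, this is at least $(y-1)^3/y$. For $y\le1$, the difference equals $(y-1)(3y-1)-2y^2\log y$. Since $-\log y\ge2(1-y)/(1+y)$, this is at least $(1-y)^3/(1+y)$.

(ii) We have $|x-1|\le2|y-1|+(y-1)^2$ and $2|y-1|\le\eta+(y-1)^2/\eta$.

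(iii) Let $z\defeq\xi/k$. By convexity the sum is at least $k(e^z-1-z)$. Since $e^z-1\ge ze^{z/2}$, this is at least $\xi(e^{z/2}-1)\ge2M\xi$.
\end{proof}

\section{Justification of the Fluid Model}\label{ap:fluid}

We prove Theorem~\ref{thm:fluid}. Shift $t_k$ to $0$, and divide times and packet counts by $n_k$. In these units, the threshold $\tau$, the propagation delays and the transmission times all tend to zero.

\subsection{Compactness}

Each link transmits at a bounded rate, so ACKs return at a bounded rate. Each ACK releases at most $M$ packets. The scaled count of first flights of type $f$ converges uniformly to $\nu_fw_{f1}t$. Hence every scaled count of packets arriving at or leaving a link increases by at most $C(t-s)+o(1)$ over $[s,t]$, uniformly in $s$ and $t$.

Let $d_\ell^k(t)$ be the scaled time that link $\ell$ needs to transmit the packets it holds at time $t$. By the Arzel\`a--Ascoli theorem, along a subsequence these functions converge uniformly on $[0,\Lambda]$ to Lipschitz limits $d_\ell$. The Lipschitz constants do not depend on $\Lambda$. The scaled number of packets at link $\ell$ is $c_\ell d_\ell^k(t)+o(1)$, and $t+d_\ell^k(t)$ is nondecreasing. This gives (F1) and the convergence of $Q$.

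By the FIFO discipline, a packet that reaches $\ell$ at time $t\le\Lambda$ leaves it at time $\psi_\ell(t)+o(1)$, uniformly in $t$. On compact subsets of $U_\ell$, the link is busy for large $k$. There the scaled measure of all packet arrivals converges to $c_\ell\dot\psi_\ell(t)\,dt$.

\subsection{Proof of Theorem~\ref{thm:fluid}}

A flow becomes \emph{exceptional} at its first early ACK after time $0$. The packets that it sends at or after that ACK are exceptional. Every other packet is \emph{old} if its flow was present at time $0$, and \emph{new} otherwise.

\medskip\noindent\emph{(F3), (F4), (F5).} Pass to a further subsequence along which the scaled counts of old packets of each type, as they are sent and as they leave each link, converge uniformly. Let $o_{f0},\dots,o_{fh_f}$ be the derivatives of the limits. Then (F3) is the limit of the FIFO property. By \eqref{eq:NQ}, there are at most $n_k+C_p$ old flows. Each has at most $M$ packets in the network, which gives (F4).

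For one old flow, consider the signed measure that has mass $1$ at each sending of an old packet after time $0$, and mass $-1$ at each ACK of an old packet after time $0$. Until the flow becomes exceptional, the atoms of this measure are the changes of its window. By (P1) and (P2), their absolute values sum to at most $3M$. Afterwards at most $M$ old packets are acknowledged, and none is sent. So the total variation is at most $4M$ for each old flow. Total variation does not increase in a weak limit, and (F5) follows.

\medskip\noindent\emph{Exceptional packets.} We claim that the number of exceptional flows present is $o(n_k)$, uniformly on $[0,\Lambda]$. Fix a type and a time $t$. Consider the last early ACK of that type in $(0,t]$; if there is none, no flow of that type is exceptional. Every exceptional flow of the type that is present at time $t$ was present at that ACK.

Measure time in the original units for a moment. If the ACK came within $\tau$ of time $0$, then only a bounded number of ACKs came between time $0$ and this one. So only a bounded number of flows are exceptional. Otherwise, note that all packets of the type that were sent more than $\tau$ before this ACK have already been acknowledged, because order is preserved. Every flow of the type then present has therefore sent a packet in the preceding $\tau$ time units. That period contains a bounded number of ACKs and $o(n_k)$ flow arrivals. This proves the claim.

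By (P1), the network holds $o(n_k)$ exceptional packets at any time. Suppose that $d_\ell>\eta$ on an interval of length $\eta/2$. For large $k$, all packets that reach $\ell$ during this interval are still there at its end, so only $o(n_k)$ of them are exceptional. Hence exceptional packets contribute nothing to the limiting arrival measure on $U_\ell$.

\medskip\noindent\emph{(F2).} Fix $f$, $j$ and $\ell\in f$. A flow that arrives at time $s$ has at most $X_j$ new packets in flight $j$. By induction over the links visited, those that reach $\ell$ by time $\Lambda$ do so at time $\chi_{f\ell}(\phi_f^{j-1}(s))+o(1)$, uniformly in $s$.

Let $K$ be a compact subset of $U_\ell$. Consider the compact set of $s$ for which $\chi_{f\ell}(\phi_f^{j-1}(s))\in K$. For these $s$ we have $\phi_f^j(s)>\phi_f^{j-1}(s)$. An orbit that meets a fixed point of $\phi_f$ stays there, so $\phi_f^i(s)>\phi_f^{i-1}(s)$ for all $i\le j$. By compactness these differences are bounded away from zero. Hence, for large $k$ and by induction on the flight, all ACKs of the first $j-1$ flights of such a flow are late. By (P3), its flight $j$ consists of exactly $X_j$ new packets.

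The scaled measure that puts mass $X_j$ at each arrival time converges to $\nu_fw_{fj}$ times Lebesgue measure. Given a continuous test function with compact support in $U_\ell$, take $K$ to be a neighborhood of this support in $U_\ell$. We find that the arrivals at $\ell$ of new packets of flight $j$ converge on $U_\ell$ to $\nu_fw_{fj}m_{fj\ell}$.

The scaled number of new packets in flights beyond the $J$th is at most $\Lambda\sum_f\nu_f\sum_{j>J}w_{fj}+o(1)$. This is small when $J$ is large, so we may sum the limits over $j$. Adding the old packets gives (F2).

\medskip\noindent\emph{The bound \eqref{eq:beta}.} A packet in a flight beyond the $R$th belongs to a flow of size greater than $R$, so its arrivals are counted by $E_R$. The old flows of size at most $R$ account for at most $hR(n_k+C_p)$ arrivals at links, and all other arrivals of old packets are counted by $E_R$. By (F2), the measures that define $\beta_R$ have no atoms. So the convergence just proved gives \eqref{eq:beta}, provided that $C_*\ge h$. \qed

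\end{document}
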